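# 0-1 Integer Programming by One Sparse Matrix Product

Claude

*Autonomous unpublished manuscript*

**Abstract.** The 0-1 Integer Programming problem asks for a Boolean solution to $m$ linear inequalities in $n$ variables with $M$-bit integer coefficients. Kush and Srinivasan gave a deterministic algorithm with running time $2^{n-n/O(\log(mM))}$ for $m,M\le 2^{n^{o(1)}}$. Their proof, like the route through Chan's dominance algorithm, reduces the problem to Orthogonal Vectors and then invokes the Chan–Williams algorithm.

We give a short direct proof. The algorithm writes down two sparse integer matrices, multiplies them once, and reads numbers of solutions from the entries of the product. It is based on an inclusion–exclusion formula with $-2$ in place of $-1$, whose high-order terms vanish modulo a power of two. In the same range of parameters, it counts all solutions in time $2^{n-n/O(\log m)}$. The only outside theorem used is Coppersmith's rectangular matrix multiplication, and we include a proof of that too.

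**Keywords and phrases** 0-1 Integer Programming, inclusion–exclusion, sparse matrix multiplication

## 1 The 0-1 Integer Programming problem

We study the following problem.

**Input:** Integers $w_{i,j},\theta_i\in[-2^M,2^M]$ for $i\in[m]$ and $j\in[n]$, describing the inequalities
$$\sum_{j\in[n]} w_{i,j}x_j\ \ge\ \theta_i\qquad(i\in[m]).$$

**Output:** A *solution*, meaning a point $x\in\{0,1\}^n$ that violates no inequality, or a report that none exists.

Exhaustive search takes time $2^n\,\mathrm{poly}(nmM)$. Impagliazzo, Lovett, Paturi and Schneider [9] saved an exponential factor when $m=O(n)$. For many more inequalities, Williams [14] gave a randomized algorithm that saves a factor of roughly $2^{n/O(\log M\cdot\log^5 m)}$. Kush and Srinivasan [11] proved the following theorem, for which we give a simpler proof.

▶ **Theorem 1** (Main theorem [11]). *For $m,M\le 2^{n^{o(1)}}$, the 0-1 Integer Programming problem can be solved deterministically in time $2^{n-n/O(\log(mM))}$.*

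We obtain it from a slightly stronger statement, whose constants are not optimized.

▶ **Theorem 2.** *For $2\le m\le 2^{\sqrt n/200}$, a deterministic algorithm counts the solutions, and finds one if there is any, in time*
$$2^{\,n-n/(5000\log m)}\,\mathrm{poly}(n)+2^{n/2}\,\mathrm{poly}(nmM).$$

### 1.1 Techniques.

Split the variables into two halves, and split the assignments to each half into groups of size $2^k$, where $k=\Theta(n/\log m)$. A pair of groups is a *cell* of $4^k$ full assignments. We count the solutions in all the cells at an amortized cost of $\mathrm{poly}(n)$ per cell.

Ordinary inclusion–exclusion would involve all $2^m$ sets of inequalities. We use a variant in which the coefficient of a set $T$ is divisible by $2^{|T|}$. Modulo $2^{9k}$, only the sets with $|T|<9k$ remain, and the residue still determines the count (Section 3).

An inequality is violated when a number computed from the first half exceeds a number computed from the second. Their longest common binary prefix is a unique certificate of this. The truncated sums for all the cells are therefore the entries of one matrix product, whose inner index ranges over tuples of prefixes. There are a great many tuples, but each half-assignment fits only a few. So the matrices are sparse and can be multiplied quickly (Section 4).

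### 1.2 Related work.

We know of two earlier routes to a bound of this kind, and both have two stages.

The first stage is a reduction to Orthogonal Vectors. Kush and Srinivasan [11] hash prefixes, as in Nisan's protocol for threshold functions [12], and derandomize the hashing with a small-bias space. Alternatively, splitting the variables gives a dominance problem [9], which Chan [5] reduces to Orthogonal Vectors by a range-tree recursion. Chan's route is the simplest earlier one we know. Its exponent is also independent of $M$, and it is better than ours when $m$ is nearly linear in $n$. Our contribution is the proof, not the running time.

The second stage is the algorithm of Chan and Williams [6], which derandomizes that of Abboud, Williams and Yu [1]. It combines a small-bias space, modulus-amplifying polynomials [4], and Coppersmith's theorem [7].

The present proof simplifies both stages.

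- **There is no reduction to Orthogonal Vectors.** Prefixes serve directly as column names. The hashing and seed enumeration of [11], or the recursion of [5], give way to a split into heavy and light columns (Lemma 4).
- **There is no modulus amplification.** The polynomial construction of [6] gives way to explicit coefficients and a one-line identity (Lemma 5). Verifying it takes only the fact that a nonzero polynomial has few roots.

Several ingredients are borrowed. Evaluating all cells by a matrix product comes from [14, 1]. Recovering a count from a small-bias sum modulo a power of two is the idea of Chan and Williams, and Lemma 5 is a streamlined version of their argument. The pairs $(\alpha,\beta)$ in that lemma are the powering construction of Alon, Goldreich, Håstad and Peralta [3]. Expanding a parity as a product of factors $1-2z_i$ is standard, as are prefix certificates and replacing numbers by their ranks. Lemma 4 is due to Yuster and Zwick [15]. Finally, Kahn, Linial and Samorodnitsky [10] showed earlier that intersections of logarithmic order determine the number of satisfying assignments of a DNF.

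## 2 Preliminaries

Logarithms are to base 2, and algorithms run on a random-access machine. We use the following form of Coppersmith's theorem, which is proved in Section 5.

▶ **Theorem 3** (Coppersmith [7]). *Let $X,Y$ be $N\times d$ integer matrices with $d\le N^{0.1}$ and entries of $\mathrm{polylog}\,N$ bits. Then $XY^\top$ can be computed deterministically in time $N^2\,\mathrm{polylog}\,N$.*

Any number of columns can be allowed if the matrices are sparse.

▶ **Lemma 4** (Yuster and Zwick [15]). *Let $U,V$ be integer matrices with $N$ rows and a common set of columns, each given as a list of at most $N^{1.05}$ nonzero entries. Suppose that entries and column names have $\mathrm{polylog}\,N$ bits. Then $UV^\top$ can be computed deterministically in time $N^2\,\mathrm{polylog}\,N$.*

**Proof.** Sort both lists by column. Call a column *heavy* if $U$ has more than $N^{0.95}$ nonzero entries in it, and *light* otherwise. At most $N^{0.1}$ columns are heavy, so Theorem 3 computes their contribution. For the light columns, multiply each nonzero entry of $V$ by each nonzero entry of $U$ in the same column, and add the result to the appropriate output entry. This takes at most $N^{1.05}\cdot N^{0.95}=N^2$ multiplications. ◀

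## 3 Inclusion–exclusion modulo a power of two

Let $q=2^t$. Identify the field $\mathbb F_q$ with $\mathbb F_2^t$ as a vector space, and write $\langle\cdot,\cdot\rangle\in\{0,1\}$ for the inner product modulo 2. For $T\subseteq[m]$, define the integer
$$c_T=(-2)^{|T|}\sum_{\alpha,\beta\in\mathbb F_q}\ \prod_{i\in T}\langle\alpha^i,\beta\rangle. \tag{1}$$

▶ **Lemma 5.** *Let $E_1,\dots,E_m$ be subsets of a set $\Omega$, where $m\ge1$ and $m|\Omega|<q$. Put $E_T=\bigcap_{i\in T}E_i$, with $E_\emptyset=\Omega$, and*
$$S=\sum_{T\subseteq[m],\ |T|<3t}c_T\,|E_T|.$$
*Then the number of points of $\Omega$ that lie in no $E_i$ is $\lfloor (S\bmod q^3)/q^2\rfloor$.*

**Proof.** Fix a point of $\Omega$, and let $Z$ be the set of $i$ such that $E_i$ contains it. Let $f_Z(\alpha)=\sum_{i\in Z}\alpha^i$. The point's contribution to the *untruncated* sum $\sum_{T\subseteq[m]}c_T|E_T|$ is
$$\sum_{T\subseteq Z}c_T=\sum_{\alpha,\beta}\prod_{i\in Z}\bigl(1-2\langle\alpha^i,\beta\rangle\bigr)=\sum_{\alpha,\beta}(-1)^{\langle f_Z(\alpha),\beta\rangle}=q\cdot\bigl|\{\alpha: f_Z(\alpha)=0\}\bigr|.$$
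The last equality holds because the sum over $\beta$ is $q$ when $f_Z(\alpha)=0$, and is $0$ otherwise.

If $Z$ is empty, the contribution is $q^2$. If not, $f_Z$ is a nonzero polynomial of degree at most $m$, so the contribution lies in $[0,qm]$. Hence, if $K$ points lie in no $E_i$, the untruncated sum is
$$Kq^2+r,\qquad\text{where } 0\le r\le qm|\Omega|<q^2.$$
This number is less than $q^3$, since $K\le|\Omega|<q$. Every term with $|T|\ge 3t$ is divisible by $2^{3t}=q^3$. Therefore $S\bmod q^3=Kq^2+r$. ◀

## 4 The reduction to a sparse matrix product

Assume $2\le m\le 2^{\sqrt n/200}$. We may take $n$ to be even, by adding an unused variable and halving the final count. Set
$$k=\left\lfloor\frac{n}{10^4\log m}\right\rfloor,\qquad t=3k,\qquad q=2^t,\qquad N=2^{n/2-k}.$$
The assumption gives $k\ge\lfloor4\log m\rfloor>\log m$, so $m\cdot4^k<q$.

**Comparisons.** For assignments $\sigma$ and $\tau$ to the first and second halves of the variables, let
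$$a_i(\sigma)=\theta_i-\sum_{j\le n/2}w_{i,j}\sigma_j,\qquad b_i(\tau)=\sum_{j>n/2}w_{i,j}\tau_j.$$
Then $(\sigma,\tau)$ violates inequality $i$ exactly when $a_i(\sigma)>b_i(\tau)$.

For each $i$, sort these $2^{n/2+1}$ numbers together. Replace each by its rank among the distinct values, written as an $n$-bit string. This preserves all comparisons. Now $a_i(\sigma)>b_i(\tau)$ holds exactly when there is a string $\pi$ such that $a_i(\sigma)$ begins with $\pi1$ and $b_i(\tau)$ begins with $\pi0$. Such a $\pi$ is unique, because it is the longest common prefix.

**Certificates.** A *certificate* $\kappa$ consists of a set $T\subseteq[m]$ with $|T|<9k$, and a binary string $\pi_i$ of length less than $n$ for each $i\in T$. We say that

- $\sigma$ *fits* $\kappa$ if $a_i(\sigma)$ begins with $\pi_i1$ for all $i\in T$;
- $\tau$ *fits* $\kappa$ if $b_i(\tau)$ begins with $\pi_i0$ for all $i\in T$.

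**The matrices.** Partition the assignments $\sigma$ into $N$ groups $G$ of size $2^k$, and the assignments $\tau$ into $N$ groups $H$ of size $2^k$. For a certificate $\kappa$ with set $T$, define
$$U[G,\kappa]=c_T\cdot|\{\sigma\in G:\sigma\text{ fits }\kappa\}|,\qquad V[H,\kappa]=|\{\tau\in H:\tau\text{ fits }\kappa\}|.$$

> **Algorithm 1** Counting and finding solutions
>
> 1. Compute the strings $a_i(\sigma)$ and $b_i(\tau)$.
> 2. List the certificates that each half-assignment fits, and collect the nonzero entries of $U$ and $V$ by sorting.
> 3. Compute $W=UV^\top$ using Lemma 4.
> 4. For each cell $G\times H$, compute $K_{G,H}=\lfloor (W[G,H]\bmod q^3)/q^2\rfloor$.
> 5. Output $\sum_{G,H}K_{G,H}$. If some $K_{G,H}$ is positive, search one such cell exhaustively for a solution.

**Proof of Theorem 2.** *Correctness.* Fix a cell $\Omega=G\times H$, and let $E_i$ be the set of its assignments that violate inequality $i$. Let $|T|<9k$. If $(\sigma,\tau)\in E_T$, then $\sigma$ and $\tau$ both fit exactly one certificate with set $T$. Otherwise there is no such certificate. Hence
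$$W[G,H]=\sum_{|T|<9k}c_T\,|E_T|.$$
Since $m|\Omega|=m\cdot 4^k<q$ and $9k=3t$, Lemma 5 shows that $K_{G,H}$ is the number of solutions in the cell.

*Sparsity.* A certificate that a given half-assignment fits is determined by $T$ and the lengths of the strings $\pi_i$. The number of such choices is
$$\sum_{j<9k}\binom mj n^j\ \le\ \sum_{j<9k}(128m)^j\,\frac{(n/128)^j}{j!}\ \le\ m^{72k}e^{n/128}\ \le\ 2^{0.02n}.$$
Here we used $128m\le m^8$, $m^{72k}\le2^{0.0072n}$ and $e^{1/128}<2^{0.012}$. So $U$ and $V$ each have at most $2^{0.52n}$ nonzero entries. This is at most $N^{1.05}$, because $N\ge2^{0.4999n}$. Entries and certificates have $\mathrm{poly}(n)=\mathrm{polylog}\,N$ bits, so Lemma 4 applies.

*Running time.* Step 1 and the search in step 5 take time $2^{n/2}\,\mathrm{poly}(nmM)$. We can construct $\mathbb F_q$ by searching for an irreducible polynomial, and evaluate any one $c_T$ from (1), in time $q^2\,\mathrm{poly}(n)$. Step 2 thus takes time $2^{0.52n}q^2\,\mathrm{poly}(n)\le 2^{0.53n}\,\mathrm{poly}(n)$. This is dominated by the remaining work, which takes time
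$$N^2\,\mathrm{poly}(n)=2^{n-2k}\,\mathrm{poly}(n)\le 2^{\,n-n/(5000\log m)}\,\mathrm{poly}(n).\qquad◀$$

**Proof of Theorem 1.** If $m=1$, repeat the inequality so that $m=2$. As $m,M\le2^{n^{o(1)}}$, Theorem 2 applies for all large $n$, and its second term is $2^{n/2+o(n)}$. In its first term, $n/\log m=n^{1-o(1)}$, so the factor $\mathrm{poly}(n)$ is absorbed in the exponent. The total is $2^{n-n/O(\log m)}$, which is within the claimed bound. ◀

## 5 More on rectangular matrix multiplication

The proof is now complete, given Coppersmith's classical theorem. We prove that theorem here so that the argument has no black box. Nothing in this section is new. It uses Schönhage's identity [13], along the lines of Coppersmith [7] and the account by Alman and Vassilevska Williams [2, Section 2.3].

**Proof of Theorem 3.** Let $\Phi$ be the bilinear map with left inputs $x_1,x_2,x_3,(u_{ij})_{i,j\le2}$ and right inputs $y_1,y_2,y_3,(v_{ij})_{i,j\le2}$. Its ten outputs are the nine products $x_iy_j$ and the inner product $\sum_{i,j\le2}u_{ij}v_{ij}$. Thus $\Phi$ is the direct sum of two matrix products, of shapes $3\times1\times3$ and $1\times4\times1$.

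Extend $u$ to a $3\times3$ array whose third column is zero and whose columns each sum to zero. Extend $v$ to a $3\times3$ array whose third row is zero and whose rows each sum to zero. With an indeterminate $\varepsilon$, form the ten products
$$p_{ij}=(x_i+\varepsilon u_{ij})(y_j+\varepsilon v_{ij})\quad(i,j\le3),\qquad p_0=(x_1+x_2+x_3)(y_1+y_2+y_3).$$
Writing $O(\varepsilon^s)$ for a multiple of $\varepsilon^s$, we have
$$\varepsilon^2p_{ij}=\varepsilon^2x_iy_j+O(\varepsilon^3),\qquad \sum_{i,j\le3}p_{ij}-p_0=\varepsilon^2\sum_{i,j\le2}u_{ij}v_{ij}.$$
In other words, there are fixed matrices $A,B\in\mathbb Z[\varepsilon]^{10\times7}$ and $C\in\mathbb Z[\varepsilon]^{10\times10}$ such that $C(Af\odot Bg)=\varepsilon^2\Phi(f,g)+O(\varepsilon^3)$, where $\odot$ is the entrywise product. Taking tensor powers gives, for integer vectors $f,g$ of length $7^L$,
$$C^{\otimes L}\bigl(A^{\otimes L}f\odot B^{\otimes L}g\bigr)=\varepsilon^{2L}\,\Phi^{\otimes L}(f,g)+O(\varepsilon^{2L+1}).$$
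Applying each matrix one tensor factor at a time, we evaluate $\Phi^{\otimes L}$ with $O(L\,10^L)$ operations on polynomials of degree $O(L)$. Bit lengths at most double, up to an additive $O(L)$.

Take $h=\lceil0.1\log_4N\rceil$, $L=10h$ and $R=3^{9h}$. Then $4^h\ge d$ and $R^2\le10^L=O(N^{\log_4 10})=O(N^2)$. The map $\Phi^{\otimes L}$ is a direct sum of matrix products, one for each way of choosing a summand of $\Phi$ in every factor. Choosing the inner product in exactly $h$ factors gives $\binom Lh$ independent products of shape $R\times4^h\times R$. Together they have
$$\binom LhR^2=\binom Lh9^{L-h}\ \ge\ \frac{10^L}{L+1}$$
output entries, because this is the largest term in the binomial expansion of $(1+9)^L$.

Cut $XY^\top$ into $O(N^2/R^2)$ tiles of size $R\times R$, padding with zeros as needed. One evaluation of $\Phi^{\otimes L}$ computes $\binom Lh$ tiles, so $O(1+LN^2/10^L)$ evaluations suffice. Each costs $10^L\,\mathrm{polylog}\,N$, for a total of $N^2\,\mathrm{polylog}\,N$. ◀
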